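# Sample Complexity of Dictionary Learning without Size Control on Stationary Mixing Data

Claude

*Autonomous unpublished manuscript*

**Abstract:**

Generalization bounds for dictionary learning grow with the number of atoms, and they are usually read as saying that an oversized dictionary generalizes badly. We show how badly. Suppose that stationary β-mixing data have codes of ℓ₁ norm at most $M$ in an unknown dictionary of $k$ atoms, and that a dictionary of any size $K\ge k$ is learned with ℓ₁ penalty $\gamma$. The number of samples needed to reach risk $\varepsilon$ is bounded independently of $K$ and of the dimension. It is a power of $k$, with exponent $M^2/\varepsilon$ up to powers of $\ln(1/\gamma)$. The threshold at which it becomes linear in $k$ is $\ln(1/\gamma)\asymp M/\sqrt\varepsilon$. These results come from a generalization bound that holds for all dictionaries of all sizes at once. With a sample linear in $k$, any dictionary that fits the sample codes new data to accuracy $\delta$ once its ℓ₁ budget is multiplied by $\exp(O(M/\delta))$. This exponential factor is necessary.

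**Keywords:**

Dictionary learning; Sample complexity; Overfitting; β-mixing; Chebyshev polynomials

## 1. Introduction

Dictionary learning looks for a set of atoms in which the data have short codes. A dictionary of size $K$ is a matrix $D\in\mathbb R^{d\times K}$ whose columns, the atoms, have Euclidean norm at most 1. For a penalty $\gamma>0$, its loss at a point $x$ of the unit ball is

$$f(D,x)=\min_{y\in\mathbb R^K}\ \|x-Dy\|^2+\gamma\|y\|_1 . \tag{1}$$

Given training points $x_1,\dots,x_n$ with common distribution $P$, put

$$L_n(D)=\frac1n\sum_{i=1}^n f(D,x_i),\qquad L(D)=E_{x\sim P}f(D,x). \tag{2}$$

A *learned dictionary* of size $K$ is a minimizer of $L_n$ among dictionaries of that size. Its performance is the risk $L$.

The right size is seldom known, and applications often choose a generous one. Some methods for face recognition [1] and super-resolution [2] use the training points themselves as atoms. When $K\ge n$, the normalized training points do minimize $L_n$. It is therefore natural to ask what is lost when $K$ is much too large.

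Earlier work addresses this question through upper bounds on $L-L_n$. Up to logarithms and the dependence on the code norm, Maurer and Pontil [3] obtained $K/\sqrt n$. Vainsencher, Mannor and Bruckstein [4] and Gribonval et al. [5] obtained $\sqrt{dK/n}$. Guo [6], whose paper is our starting point, studied β-mixing data, gave a bound growing as $K^2$, and concluded that too large a size harms generalization. Sulam, You and Zhu [7] saw the test error first fall and then rise with $K$ in experiments.

A growing upper bound does not show that the risk grows, and all these bounds are empty when $K\ge n$. Bounds that ignore $K$ can be obtained from the distance between a test point and the sample, as Maurer [8] does for Lipschitz losses on mixing data. They need a sample that nearly covers the distribution. Bhaskara and Tai [9] allow an enlarged dictionary and enlarged codes without incoherence assumptions, but their result concerns the training error of a particular algorithm.

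We study the sample complexity when the size is not controlled at all. The data are assumed to have codes of norm at most $M$ in some dictionary of size $k$. We prove a generalization bound in which $k$ appears but $K$ and $d$ do not. It holds at every β-mixing rate, and for samples far too small to cover the distribution. We also prove lower bounds on the risk itself. They show that oversizing can raise the sample complexity from at most about $k^2$ to an arbitrarily large power of $k$.

Several tools are borrowed. The upper bound combines Maurey's sampling argument [10] with the Chebyshev filters used for inverse problems [11]. The lower bound is related to approximate inclusion–exclusion [12], and its interpolation nodes follow Špalek's dual polynomial for OR [13]. The use of a bound on a complex disc is familiar from population recovery [14]. Lemma 5 uses the kind of factorization that represents completely bounded multilinear maps [15].

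## 2. Preliminaries

### 2.1. Codable distributions

All distributions are supported on the unit ball of $\mathbb R^d$, and $d$ is arbitrary. The letters $c,C$ denote positive absolute constants, and $[q]=\{1,\dots,q\}$. We write $\|\cdot\|_P$ for the $L^2(P)$ norm of a scalar or vector valued function.

**Definition 1** $P$ is *$(k,M,\eta)$-codable* if there are a dictionary $D_*$ of size $k$ and a measurable map $y_*$ with $\|y_*(x)\|_1\le M$ and $E\|x-D_*y_*(x)\|^2\le\eta^2$.

The test error and training error of a dictionary under an average ℓ₁ budget $B$ are

$$\begin{aligned}
\mathcal E(D,B)&=\inf\Big\{\big(E\|x-Dy(x)\|^2\big)^{1/2}:\ E\|y(x)\|_1\le B\Big\},\\
\mathcal E_n(D,B)&=\min\Big\{\big(\tfrac1n\textstyle\sum_i\|x_i-Dy_i\|^2\big)^{1/2}:\ \tfrac1n\sum_i\|y_i\|_1\le B\Big\}.
\end{aligned}\tag{3}$$

For every $B$ we have $L(D)\le\mathcal E(D,B)^2+\gamma B$.

### 2.2. β-mixing sequences and coupling

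**Definition 2** For a strictly stationary sequence $\{x_i\}_{i\ge1}$, let $\sigma_i^j$ be the σ-algebra generated by $x_i,\dots,x_j$, and let

$$\beta(m)=\sup_j E\sup\big\{|\Pr(A\mid\sigma_1^j)-\Pr(A)|:\ A\in\sigma_{j+m}^\infty\big\}.$$

The sequence is *β-mixing* if $\beta(m)\to0$.

We use the standard iterated form of Berbee's coupling.

**Lemma 1 ([16])** Split $[n]$ into its residue classes modulo $m$. On an enlarged probability space there are $\xi_1,\dots,\xi_n$ such that $\Pr(\xi_i\ne x_i)\le\beta(m)$ for all $i$, and within each class the $\xi_i$ are independent with distribution $P$.

### 2.3. A Rademacher bound

**Lemma 2 ([17])** Let $V\subset L^2(P)$ be a space of scalar functions of dimension at most $N$. Let $H$ be 2-Lipschitz with $H(0)=0$, and let $\xi_1,\dots,\xi_\nu$ be independent with distribution $P$. Then

$$E\sup_{v\in V,\ \|v\|_P\le1}\Big(\frac1\nu\sum_{i}H(v(\xi_i))-\int H(v)\,dP\Big)\le4\sqrt{N/\nu}.$$

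Here symmetrization and contraction each contribute a factor 2, and the Rademacher average of the unit ball of $V$ is at most $\sqrt{N/\nu}$.

### 2.4. Two facts about polynomials

**Lemma 3** For every integer $b\ge1$ there is a polynomial $G(t)=1+\sum_{j=1}^bG_jt^j$ with $\sum_j|G_j|\le6^{b-1}$ such that, on $[0,1]$,

$$|G(t)|\le1,\qquad t\,G(t)^2\le\frac{1-t}{4b^2}. \tag{4}$$

*Proof.* Take $G(t)=(1-t)U_{b-1}(1-2t)/b$, where $U_{b-1}$ is the Chebyshev polynomial of the second kind. At $t=\sin^2\phi$ it equals $\cos\phi\,\sin(2b\phi)/(2b\sin\phi)$, which gives $G(0)=1$ and (4). All roots of $G$ are positive, so its coefficients alternate in sign. Hence $\sum_j|G_j|=G(-1)-1=2U_{b-1}(3)/b-1$. The Chebyshev recurrence gives $U_{b-1}(3)\le6^{b-1}$, and the bound follows. ∎

**Lemma 4** Let $b\ge1$ and $z_*>0$. There are nodes $z_0,\dots,z_b\in[z_*/(12b^2),\,z_*/3]$ and real weights with $\sum_jw_j=1$ and $\sum_j|w_j|\le3$ such that

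$$\Big|F(0)-\sum_jw_jF(z_j)\Big|\le2^{-b-1} \tag{5}$$

for every polynomial $F$ with $|F|\le1$ on the complex disc $|z|\le z_*$.

*Proof.* Take $z_0=z_*/(12b^2)$ and $z_j=j^2z_*/(3b^2)$ for $j\ge1$. The Lagrange weights $w_j=\prod_{i\ne j}z_i/(z_i-z_j)$ sum to 1. Wallis' product gives $0<w_0=\prod_{i=1}^b\frac{4i^2}{4i^2-1}\le\pi/2$. For $j\ge1$,

$$|w_j|=\frac{1}{4j^2-1}\cdot\frac{2(b!)^2}{(b-j)!\,(b+j)!}\le\frac2{4j^2-1},$$

and these bounds sum to at most 1. By the residue theorem,

$$F(0)-\sum_jw_jF(z_j)=\frac1{2\pi i}\oint_{|z|=z_*}\frac{F(z)}z\prod_{j=0}^b\frac{z_j}{z_j-z}\,dz .$$

Each factor of the product has modulus at most $1/2$ on the circle. ∎

## 3. Main results

Fix $M,\varepsilon,\gamma$ and a sequence $\beta(m)\to0$. Call a source *admissible* if it is stationary, its mixing coefficients are at most $\beta(m)$, and its marginal is $(k,M,0)$-codable. For such a source $L(D_*)\le\gamma M$.

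The *sample complexity without size control*, $n_*(k)$, is the least $n_0$ with the following property. For every $n\ge n_0$ and every admissible source in any dimension, with probability at least $9/10$, every learned dictionary of every size $K\ge k$ has risk at most $\varepsilon$.

**Theorem 1** Let $M\ge1$, $0<\varepsilon\le1/289$ and $0<\gamma\le\varepsilon/(900M)$. Put $\lambda=\ln\frac{\varepsilon}{\gamma M}$ and $\Lambda=\ln\frac1\gamma$.

(a) If $\beta(m)\le c\varepsilon$, then for all $k$,

$$n_*(k)\le\frac{Cm}{\varepsilon^2}\,(2k)^{p},\qquad p=\Big\lceil\frac{4M^2}{\varepsilon\lambda^2}\Big\rceil . \tag{6}$$

(b) If $M^2/\varepsilon\ge C\Lambda^2$, then for all sufficiently large $k$,

$$n_*(k)\ge k^{p'},\qquad p'=\max\Big\{1+\frac c{\Lambda^2},\ \frac{cM^2}{\varepsilon\Lambda^3}\Big\}. \tag{7}$$

Part (b) holds even if only independent sources are admitted.

When also $\gamma\le(\varepsilon/M)^2$, we have $\Lambda/2\le\lambda\le\Lambda$, so the two exponents differ by a factor $O(\Lambda)$. In this range the threshold for linear growth is sharp up to constants. The sample complexity is $O(k)$ if $\Lambda\ge4M/\sqrt\varepsilon$, and it is at least a strictly higher power of $k$ if $\Lambda\le cM/\sqrt\varepsilon$.

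Part (a) comes from the following bound. It allows noise, and it does not depend on how the dictionary was found.

**Theorem 2** Let $\{x_i\}$ be stationary with a $(k,M,\eta)$-codable marginal. Let $b,p,m$ be positive integers with $\mu=\lfloor n/m\rfloor\ge(2k)^p$. There is a random variable $Z\ge0$, possibly on an enlarged probability space, with

$$EZ\le23\Big(\frac{(2k)^p}{\mu}\Big)^{1/4}+3\sqrt{\beta(m)}, \tag{8}$$

such that almost surely, for all dictionaries $D$ of all sizes and all $B\ge0$,

$$\mathcal E(D,6^{b-1}B)\le3\,\mathcal E_n(D,B)+\eta+\frac M{2b\sqrt p}+Z. \tag{9}$$

Part (b) comes from distributions whose points have short codes in $k$ atoms but cannot be coded cheaply by one another.

**Theorem 3** Let $b\ge5$ and $q\ge2$ be integers, and let $0<\alpha\le1$. Let $(s,\rho)$ be either of the pairs

$$\Big(24b^2,\ 1+\frac1{24b^2}\Big),\qquad\Big(288\,b^3q,\ \frac q5\Big). \tag{10}$$

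For all sufficiently large $k$ there is a finite set $\mathcal X$ of at least $2k^\rho$ vectors of norm $\alpha$ with two properties. The uniform distribution on $\mathcal X$ is $(k,\alpha\sqrt s,0)$-codable. If $x\in\mathcal X$ and every atom of $D$ has the form $x'/\alpha$ with $x'\in\mathcal X\setminus\{x\}$, then for all $y$,

$$\|x-Dy\|\ge\frac\alpha6-2^{2-b}\|y\|_1 . \tag{11}$$

### 3.1. Proof of Theorem 1

We deduce Theorem 1 from Theorems 2 and 3.

(a) Let $\hat D$ be a learned dictionary of size $K\ge k$. Padding $D_*$ with zero atoms shows that $L_n(\hat D)\le\gamma M$ almost surely. The optimal training codes therefore have average norm at most $M$, and

$$\mathcal E_n(\hat D,M)\le\sqrt{\gamma M}\le\sqrt\varepsilon/30 .$$

Let $b$ be the largest integer with $6^{b-1}\gamma M\le\varepsilon/2$. Then $b>(\lambda-\ln2)/\ln6\ge\lambda/2$, because $\lambda\ge\ln900$. With $p$ as in (6), this gives $M/(2b\sqrt p)\le\sqrt\varepsilon/2$.

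Suppose that $n$ is at least the right side of (6). For suitable $c$ and $C$, (8) gives $EZ\le\sqrt\varepsilon/100$, so $Z\le\sqrt\varepsilon/10$ with probability at least $9/10$. On this event, (9) gives $\mathcal E(\hat D,6^{b-1}M)\le0.7\sqrt\varepsilon$ for all $K$ and all $\hat D$. Hence $L(\hat D)\le0.49\varepsilon+0.5\varepsilon\le\varepsilon$.

(b) Put $\alpha=17\sqrt\varepsilon$ and $b=\lceil\log_2(1/\gamma)\rceil$, so that $5\le b\le2\Lambda$. Suppose that a pair in (10) has $s\le M^2/\alpha^2$. Independent uniform draws from $\mathcal X$ then form an admissible source. Take $n=\lfloor k^\rho\rfloor$ and $K=\max\{n,k\}$, and let $D$ consist of the vectors $x_i/\alpha$, repeated if necessary.

For any dictionary and any point of norm $\alpha$, the loss is at least

$$\min_{t\ge0}\ (\alpha-t)_+^2+\gamma t=\gamma\alpha-\gamma^2/4 . \tag{12}$$

Equality holds exactly when the normalized point or its negative is an atom. So $D$ is a learned dictionary.

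At least half of $\mathcal X$ is absent from the sample. Let $x$ be such a point. If $\|y\|_1\le\alpha2^b/48$, then (11) gives $\|x-Dy\|^2\ge\alpha^2/144$. Otherwise $\gamma\|y\|_1\ge\alpha/48\ge\alpha^2/144$. Thus $L(D)\ge\alpha^2/288>\varepsilon$ for every sample, and $n_*(k)>k^\rho$.

The hypothesis $M^2/\varepsilon\ge C\Lambda^2$ allows the first pair in (10), which gives the first term of (7). For the second pair take $q=\lfloor M^2/(288\alpha^2b^3)\rfloor$. If $q\ge2$, this gives the second term. If $q<2$, the second term is less than 1 for small $c$. ∎

### 3.2. Proof of Theorem 2

Put $N=(2k)^p$ and $R=6^{b-1}$, and let $\iota(x)=x$. Operators on scalar functions act on vector valued functions coordinate by coordinate. We will write a test point as a signed combination of training points, and then apply the same combination to the training codes.

*Step 1: a kernel of low rank that nearly reproduces the data.* Let $d_1,\dots,d_k$ be the atoms of $D_*$. The vector $D_*y_*(x)$ is a convex combination of the $2k$ vectors $\pm Md_j$, with weights

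$$\frac{(y_{*j}(x))_\pm}M+\frac{1-\|y_*(x)\|_1/M}{2k}.$$

Draw $p$ of these vectors independently with these weights. The outcome is a label $g$ with $N$ possible values. Let $a_g(x)$ be its probability, and let $\chi_g$ be the average of the $p$ vectors drawn. Put $\pi_g=Ea_g(x)$ and discard the labels with $\pi_g=0$.

Define $A:L^2(\pi)\to L^2(P)$ by $(Av)(x)=\sum_ga_g(x)v_g$. By Jensen's inequality $A$ is a contraction. So $S=A^*A$ and $T=AA^*$ have spectra in $[0,1]$ and rank at most $N$. We have $A\chi=D_*y_*$, and

$$\langle\chi,(I-S)\chi\rangle=\|\chi\|_\pi^2-\|A\chi\|_P^2\le M^2/p ,$$

since the middle expression is the expected variance of $\chi_g$ given $x$. For the polynomial $G$ of Lemma 3, (4) yields

$$\|G(T)A\chi\|_P^2=\langle\chi,SG(S)^2\chi\rangle\le\frac{M^2}{4b^2p}.$$

Let $\mathcal K=I-G(T)$. Since $\|G(T)\|\le1$ and $\|\iota-A\chi\|_P\le\eta$,

$$\|\iota-\mathcal K\iota\|_P\le\eta+\frac M{2b\sqrt p}. \tag{13}$$

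Let $V$ be the range of $T$, with an orthonormal basis of eigenfunctions $\varphi_j$ and eigenvalues $t_j$. Because $G(0)=1$, the operator $\mathcal K$ has kernel

$$\kappa(x,x')=\sum_j(1-G(t_j))\,\varphi_j(x)\varphi_j(x').$$

In particular $\|\mathcal K\|\le2$ and $\iint\kappa^2\,dP\,dP\le4N$.

The kernel of $T$ is $\sum_ga_g(x)a_g(x')/\pi_g$. It is nonnegative and integrates to 1 in each variable, and the same holds for each positive power of $T$. As $\mathcal K=-\sum_{j\ge1}G_jT^j$, we obtain

$$\int|\kappa(x,x')|\,dP(x)\le R\quad\text{for almost every }x'. \tag{14}$$

*Step 2: independent samples.* Let $\xi_1,\dots,\xi_\nu$ be independent with distribution $P$, where $\nu\ge N$, and put $\theta=(N/\nu)^{1/4}\le1$. Write $\|u\|_\nu=(\frac1\nu\sum_i\|u_i\|^2)^{1/2}$. We claim that there is $Z'\ge0$ with $EZ'\le23\theta$ such that, for all $u_1,\dots,u_\nu$ in the unit ball,

$$\Big\|\iota-\frac1\nu\sum_i\kappa(\cdot,\xi_i)(\xi_i-u_i)\Big\|_P\le\eta+\frac M{2b\sqrt p}+3\|u\|_\nu+Z'. \tag{15}$$

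The $u_i$ will be the training residuals. Uniformity over them is what removes the size of $D$ from the bound.

First let $Z_1=\|\frac1\nu\sum_i\kappa(\cdot,\xi_i)\xi_i-\mathcal K\iota\|_P$. This is the norm of a centered average of independent terms. Hence $EZ_1^2\le4N/\nu$ and $EZ_1\le2\theta$.

Next apply Lemma 2 to $H(t)=\min\{\theta t^2,|t|\}$, and call the supremum there $Z_2$. Then $Z_2\ge0$ and $EZ_2\le4\theta^2$. For $v\in V$ with $\|v\|_P\le1$,

$$\frac1\nu\sum_iH(v(\xi_i))\le\theta+Z_2 .$$

Use Cauchy–Schwarz on the indices with $|v(\xi_i)|\le1/\theta$, and $\|u_i\|\le1$ on the others. This gives

$$\frac1\nu\sum_i\|u_i\|\,|v(\xi_i)|\le\|u\|_\nu\sqrt{1+Z_2/\theta}+\theta+Z_2\le\|u\|_\nu+Z_3, \tag{16}$$

where $Z_3=Z_2/(2\theta)+\theta+Z_2$ satisfies $EZ_3\le7\theta$.

Now let $F$ be any $\mathbb R^d$-valued function with $\|F\|_P\le1$, and let $\zeta$ be a standard Gaussian vector. The scalar function $v_\zeta=\langle\zeta,\mathcal KF\rangle$ belongs to $V$. It satisfies $E_\zeta\|v_\zeta\|_P\le2$ and $\|\mathcal KF(x)\|=\sqrt{\pi/2}\,E_\zeta|v_\zeta(x)|$. By (16) and homogeneity,

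$$\Big\langle F,\frac1\nu\sum_i\kappa(\cdot,\xi_i)u_i\Big\rangle=\frac1\nu\sum_i\langle\mathcal KF(\xi_i),u_i\rangle\le2\sqrt{\pi/2}\,\big(\|u\|_\nu+Z_3\big).$$

Taking the supremum over $F$ gives $\|\frac1\nu\sum_i\kappa(\cdot,\xi_i)u_i\|_P\le3(\|u\|_\nu+Z_3)$. Together with (13), this proves (15) with $Z'=Z_1+3Z_3$.

*Step 3: mixing samples.* Take the $\xi_i$ of Lemma 1, and let $\phi$ be the fraction of indices with $\xi_i\ne x_i$. Each residue class $J$ has at least $\mu$ elements, so Step 2 provides a variable $Z'_J$ for it. Set

$$Z=\sum_J\frac{|J|}nZ'_J+3\sqrt\phi .$$

Since $E\phi\le\beta(m)$, this variable satisfies (8).

Given $D$ and $B$, let $y_1,\dots,y_n$ attain $\mathcal E_n(D,B)$. Each residual $x_i-Dy_i$ has norm at most 1, since otherwise the zero code would be better. Code a test point $x$ by

$$y(x)=\frac1n\sum_{i:\ \xi_i=x_i}\kappa(x,\xi_i)\,y_i .$$

By (14), $E_x\|y(x)\|_1\le RB$. Put $u_i=x_i-Dy_i$ if $\xi_i=x_i$, and $u_i=\xi_i$ otherwise. Then

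$$Dy(x)=\frac1n\sum_{i=1}^n\kappa(x,\xi_i)(\xi_i-u_i),\qquad\frac1n\sum_{i=1}^n\|u_i\|^2\le\mathcal E_n(D,B)^2+\phi .$$

Apply (15) to each class and average with weights $|J|/n$. The triangle inequality and the concavity of the square root give (9). ∎

### 3.3. Proof of Theorem 3

Each data point will be built from a hidden word. An atom of the small dictionary will depend only on the letters in one window of positions, so there will be far fewer atoms than words.

*Step 1: two families of random sets.* In both constructions we specify:

- a finite set $\Omega$ of positions, and $s$ subsets of size $h$ called *windows*;
- a set of words $\mathcal C\subset[Q]^\Omega$, where $Q=\lfloor(k/s)^{1/h}\rfloor$;
- numbers $r$ and $z_*\le1$ with $rz_*=24b^2$;
- for each $I\subset[r]$, a distribution on subsets $\Gamma\subset\Omega$, such that $\Gamma$ lies inside a window whenever $I\ne\emptyset$.

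Let $\Pr_z$ be the joint law of $(I,\Gamma)$ when $I$ contains each element independently with probability $z$. For $W\subset\Omega$, the function $F_W(z)=\Pr_z(\Gamma\subset W)$ is a polynomial in $z$. Whenever $W$ is the set of positions where two distinct words of $\mathcal C$ agree, we will have

$$F_W(0)\le2^{-b},\qquad|F_W(z)|\le1\ \text{ for complex }|z|\le z_* . \tag{17}$$

*First construction.* Let $r=s=24b^2$, $z_*=1$ and $\Omega=[r]$. The windows are the sets $\Omega\setminus\{i\}$, so $h=s-1$. Take $\Gamma=\Omega\setminus I$ and $\mathcal C=[Q]^\Omega$. Then $F_W(z)=z^{r-|W|}$, which satisfies (17) for $W\ne\Omega$. As $k\to\infty$, $|\mathcal C|=k^{s/(s-1)-o(1)}$.

*Second construction.* Let $r=288b^3$, $z_*=1/(12b)$ and $\Omega=[q]^r$. The windows are the $s=rq$ sets obtained by fixing one coordinate, so $h=|\Omega|/q$. Let $\Gamma=\{\omega^1,\dots,\omega^b\}$, with the coordinates generated independently as follows. For $i\in I$, the $b$ points share one uniform value in coordinate $i$. For $i\notin I$, they receive independent uniform values. Thus $F_W(0)=(|W|/|\Omega|)^b$.

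Let $\mathcal C$ be a maximal set of words any two of which agree in at most half of the positions. This gives the first part of (17). A given word agrees in more than half of the positions with at most $2^{|\Omega|}Q^{|\Omega|/2}$ words. So for $Q\ge16$,

$$|\mathcal C|\ge(\sqrt Q/2)^{|\Omega|}\ge Q^{|\Omega|/4}=k^{q/4-o(1)}.$$

The second part of (17) is the next lemma.

**Lemma 5** In the second construction, $|F_W(z)|\le1$ for all $W\subset\Omega$ and all complex $z$ with $|z|\le1/(12b)$.

*Proof.* Consider first a single coordinate. For functions $f_1,\dots,f_b$ on $[q]$, the expectation of $\prod_lf_l(\omega^l)$ is

$$\Phi_z(f_1,\dots,f_b)=(1-z)\prod_lEf_l+z\,E\prod_lf_l ,$$

where $E$ is the uniform average. We express this form as a matrix coefficient of a product of contractions.

Let $\Pi$ be the orthogonal projection onto the constants in complex $L^2([q])$. Choose $\zeta\in\mathbb C$ with $\zeta^2=2z$, and put $\vartheta=\sqrt{1-1/(2b)}$. In $\mathbb C^3$ define

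$$\Delta=\mathrm{diag}(1,\vartheta,1),\quad\mathbf a_l=(0,\vartheta,\zeta\vartheta^{-l})^\top,\quad\mathbf c_l=(\zeta\vartheta^l,1,0)^\top,\quad\mathbf e=\tfrac1{\sqrt2}(1,0,1)^\top .$$

For $1\le l<b$, define an operator on $L^2([q])\otimes\mathbb C^3$ by

$$\mathcal U_l=\Pi\otimes\Delta+(\mathrm{Id}-\Pi)\otimes\mathbf a_l\mathbf c_l^\top .$$

Since $1/2\le\vartheta^{2l}\le1$,

$$\|\mathbf a_l\|^2\|\mathbf c_l\|^2\le\Big(1-\frac1{2b}+4|z|\Big)(1+2|z|)\le e^{6|z|-1/(2b)}\le1 .$$

Hence $\|\mathcal U_l\|\le1$. Let each $f_l$ act by multiplication on the first factor. We claim that

$$\Phi_z(f_1,\dots,f_b)=\big\langle1\otimes\mathbf e,\ f_b\,\mathcal U_{b-1}f_{b-1}\cdots\mathcal U_1f_1\,(1\otimes\mathbf e)\big\rangle, \tag{18}$$

where the inner product is linear in its second argument.

Expand the right side by choosing $\Pi$ or $\mathrm{Id}-\Pi$ in each $\mathcal U_l$. Every term is an $L^2([q])$ factor times a $\mathbb C^3$ factor. The $L^2([q])$ factors sum to $E\prod_lf_l$. The term that always chooses $\Pi$ has factors $\prod_lEf_l$ and 1. A term that chooses $\mathrm{Id}-\Pi$ exactly at $l_1<\dots<l_j$, with $j\ge1$, has $\mathbb C^3$ factor

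$$\frac{\zeta\vartheta^{l_1}}{\sqrt2}\cdot\vartheta^{l_2-l_1}\cdots\vartheta^{l_j-l_{j-1}}\cdot\frac{\zeta\vartheta^{-l_j}}{\sqrt2}=z .$$

This proves (18).

For $r$ coordinates, the corresponding identity holds with $\mathcal U_l^{\otimes r}$ and the unit vector $(1\otimes\mathbf e)^{\otimes r}$. Indeed, it holds for product functions on $[q]^r$, and it extends to all functions by multilinearity. Take every function to be the indicator of $W$. All the operators are then contractions, so $|F_W(z)|\le1$. ∎

Both constructions therefore satisfy (17), and both have $|\mathcal C|\ge2k^\rho$ for large $k$.

*Step 2: a signed measure.* With the nodes and weights of Lemma 4, define for $\Gamma_0\subset\Omega$

$$\psi(\Gamma_0)=\sum_jw_j\Pr\nolimits_{z_j}(\Gamma=\Gamma_0,\ I\ne\emptyset).$$

Every set in the support of $\psi$ lies inside a window. Put $w_*=\sum_jw_j(1-z_j)^r$. Since $rz_j\ge2$, we have $|w_*|\le3e^{-2}<1/2$. Writing $\|\psi\|=\sum_\Gamma|\psi(\Gamma)|$, we get

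$$\sum_\Gamma\psi(\Gamma)=1-w_*\ge\frac12,\qquad\frac12\le\|\psi\|\le3 . \tag{19}$$

Given $I=\emptyset$, the set $\Gamma$ has the same law as under $\Pr_0$. So if $W$ is the agreement set of two distinct words, (5) and (17) give

$$\Big|\sum_{\Gamma\subset W}\psi(\Gamma)\Big|=\Big|\sum_jw_jF_W(z_j)-w_*F_W(0)\Big|\le\frac32\,2^{-b}+2^{-b-1}=2^{1-b}. \tag{20}$$

*Step 3: the data.* Take orthonormal vectors $e_{\Gamma,\sigma}$, one for each $\Gamma$ in the support of $\psi$ and each $\sigma\in[Q]^\Gamma$. For a word $\tau\in\mathcal C$ define the unit vectors

$$x_\tau=\sum_\Gamma\sqrt{\frac{|\psi(\Gamma)|}{\|\psi\|}}\;e_{\Gamma,\tau|_\Gamma},\qquad v_\tau=\sum_\Gamma\operatorname{sign}\psi(\Gamma)\sqrt{\frac{|\psi(\Gamma)|}{\|\psi\|}}\;e_{\Gamma,\tau|_\Gamma}.$$

If $\tau$ and $\tau'$ agree exactly on $W$, then $\langle v_\tau,x_{\tau'}\rangle=\sum_{\Gamma\subset W}\psi(\Gamma)/\|\psi\|$. By (19) and (20),

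$$\langle v_\tau,x_\tau\rangle\ge\frac16,\qquad|\langle v_\tau,x_{\tau'}\rangle|\le2^{2-b}\quad(\tau'\ne\tau). \tag{21}$$

Since $b\ge5$, the $x_\tau$ are distinct. Let $\mathcal X=\{\alpha x_\tau:\tau\in\mathcal C\}$. Taking the inner product of $\alpha x_\tau-Dy$ with $v_\tau$ proves (11).

It remains to find the small dictionary. Assign each $\Gamma$ in the support of $\psi$ to one window containing it. This splits $x_\tau$ into $s$ orthogonal pieces, and the piece of a window depends only on the letters of $\tau$ in that window. Altogether there are at most $sQ^h\le k$ different pieces. Use the nonzero ones, normalized, as atoms. Then $x_\tau$ has an exact code with at most $s$ nonzero entries and Euclidean norm 1. The code of $\alpha x_\tau$ therefore has ℓ₁ norm at most $\alpha\sqrt s$. ∎

**Remark 1** The damage in Theorem 1(b) is caused by the size. Suppose that $M$ is large enough to allow $\rho\ge7$ in its proof, and take $n=k^3$ independent samples with $k\to\infty$. The dimension is at most $s2^hQ^h=O(k)$. By the covering bound of [5], with probability tending to 1, every learned dictionary of size $k$ has risk at most $\gamma M+o(1)\le\varepsilon/900+o(1)$. The samples are also distinct with probability tending to 1, and no two are opposite. By the equality case of (12), the learned dictionary of size $n$ is then unique up to order and signs, and its risk exceeds $\varepsilon$. This proves, in the worst case, the harm from oversizing that [6] inferred from an upper bound.

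**Remark 2** Theorem 2 applies to dictionaries of raw samples, such as those in [1, 2], because they have $\mathcal E_n(D,1)=0$. Take $p=1$, $b=\lceil M/\delta\rceil$ and $\beta(m)\le c\delta^2$. Then $O(mk/\delta^4)$ raw samples code new data with expected error at most $\eta+\delta$ and budget $6^{M/\delta}$, in any dimension and with no incoherence assumption.

The exponential is necessary. For $\delta\le1/24$ and $M/\delta$ large, use the first pair of Theorem 3 with $\alpha=24\delta$ and $b=\lfloor M/(\alpha\sqrt{24})\rfloor$. By (11), any dictionary of at most $k^\rho$ normalized samples has $\mathcal E(D,B)\ge\alpha/12-2^{2-b}B$, although $\mathcal E_n(D,\alpha)=0$. Error $\delta$ thus requires $B/\alpha\ge2^b/96=\exp(\Omega(M/\delta))$.

**Remark 3** Dependence enters (6) only through the factor $m$, and such a factor is needed. Let $P$ be uniform on an orthonormal basis of $\mathbb R^k$, with $k\ge8$. At each step let the sequence be redrawn with probability $1/m_0$ and otherwise stay fixed, so that $\beta(m)\le e^{-m/m_0}$. After $\lfloor km_0/8\rfloor$ steps, with probability at least $1/2$, at most half of the basis has appeared. The observed vectors, padded by repetition, form a learned dictionary with risk at least $1/2$. So for fixed $\varepsilon$, in the regime $p=1$, the sample complexity at this mixing rate has exact order $km_0$.

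## 4. Conclusion

An oversized dictionary can generalize much worse than one of the right size, but the loss has a limit that depends on neither its size nor the dimension. On stationary β-mixing data, the sample complexity without size control is a power of the intrinsic size $k$, with exponent $M^2/\varepsilon$ up to powers of $\ln(1/\gamma)$. It becomes linear in $k$ when $\ln(1/\gamma)$ reaches order $M/\sqrt\varepsilon$.

Two points remain open. For small $\gamma$, the exponents in (6) and (7) differ by one factor of $\ln(1/\gamma)$, and we do not know the true power of the logarithm. The lower bounds also require $k$ to be very large in terms of the other parameters, so they do not describe the behavior at moderate $k$.
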